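\documentclass[10pt]{iopart}
\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\em Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\mathop{\rm sgn}\nolimits}
\newcommand{\one}{{\bf 1}}

\begin{document}

\title[Timing the basins of attraction]{Timing the basins of attraction of a recurrent neural network: one-step capacity, a speed limit for weak noisy synapses, and three-step recall with exact ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network of $N$ threshold neurons is considered, with parallel dynamics and without self-couplings or hidden neurons. It must store $p$ unbiased random patterns and restore each of them, within $T$ steps, from every perturbation of at most $r$ neurons. For $T=1$ and $r\le N/\log^2N$ the capacity, optimized over all weights, is determined asymptotically. It interpolates between $2N$ and $N^2/(2\pi r^2)$. Next, let the load $p/N$ be at least inverse polylogarithmic, and let the synapses be individually weak and carry independent Gaussian errors of at least inverse polylogarithmic relative size. Then no learning rule reaches a radius beyond $N^{1-2^{-T}}$, up to a polylogarithmic factor, so that correcting a fixed fraction of errors takes at least $(1-o(1))\log_2\log N$ steps. Hebb's rule attains both bounds at $p$ of order $N/\log N$. With exact, asymmetric real weights this speed limit disappears. For every $\epsilon>0$ there is an $\alpha>0$ such that $\alpha N$ patterns can be stored in a network that sends a state to its nearest pattern in three steps, whenever the overlap with that pattern exceeds all other absolute overlaps by $\epsilon$. Any fixed fraction of errors below the optimal $1/4$ can thus be corrected in constant time at a small extensive load.
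\end{abstract}

\section{Introduction}
\label{intro}

An associative memory is judged by the number of patterns it holds, by the damage it can repair, and by the time the repair takes. The first quantity is well understood: with the best possible weights, $N$ threshold neurons hold about $2N$ random patterns as fixed points \cite{cover,gardner}. The other two have mostly been studied for one learning rule at a time.

The 2000 study of Heerema and van Leeuwen \cite{hvl} sets learning rules aside. It surrounds each pattern by a set of perturbed patterns, demands that the whole set be mapped onto the pattern in a single step, and asks for weights that meet this demand. The resulting equations are treated there by averaging and by numerical probing. Two questions remain. When do the equations have a solution at all? And how much is lost by looking at one step only?

The 1988 study of Koml\'os and Paturi \cite{kp} is the benchmark for the second question. For Hebb's rule with fewer than $N/(4\log N)$ patterns, it shows that any $0.024N$ errors are removed in $O(\log\log N)$ steps. It does not say whether other weights could be faster.

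We address both questions for arbitrary weights. The network has parallel dynamics and no self-couplings, and the $p$ patterns $\xi^\mu\in\{-1,1\}^N$ are independent and uniform. Let $r_T$ be the largest $r$ such that every state within Hamming distance $r$ of a pattern has reached that pattern after $T$ steps. We write `w.h.p.' for `with probability tending to one as $N\to\infty$'.

The one-step problem is governed by the function
\be
\label{alpha}
\alpha_1(c)=\sup_{t>0}\frac{\Prob(|Z|<t)^2}{\E\,(2ct+\sqrt{q_t}\,Z)_+^2}
\qquad q_t=\E\min(Z^2,t^2)
\ee
where $Z$ is a standard normal variable. It is continuous and non-increasing, with $\alpha_1(0)=2$ and $\alpha_1(c)\sim1/(2\pi c^2)$ as $c\to\infty$.

\begin{theorem}[One step]
\label{th1}
Fix $0<\epsilon<1$. Let $0\le r\le N/\log^2N$ be an integer and put $p^*=N\alpha_1(r/\sqrt N)$. If $p\le(1-\epsilon)p^*$, then w.h.p.\ some network has $r_1\ge r$. If $p\ge(1+\epsilon)p^*$, then w.h.p.\ no network has $r_1\ge r$.
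\end{theorem}

At an extensive load, therefore, one step repairs only $O(\sqrt N)$ arbitrary errors. A radius proportional to $N$ allows at most $O(\log^4N)$ patterns.

What further steps achieve depends on the synapses. Suppose first that a learning rule prescribes thresholds $\theta_i$ and weights $w^0_{ij}$, and that the weights are realized imperfectly:
\be
\label{noise}
w_{ij}=w^0_{ij}+\sigma N^{-1/2}Z_{ij}\quad(j\ne i)
\qquad\quad \sum_{j\ne i}(w^0_{ij})^2=1 .
\ee
The $Z_{ij}$ are standard normal, independent of each other and of the patterns. The $w^0_{ij}$ and $\theta_i$ may be any functions of the patterns.

\begin{theorem}[A speed limit]
\label{th2}
{\rm (a)} Let $\Lambda=\Lambda(N)\ge\log N$. Suppose that $p\ge N/\Lambda$, that $1/\Lambda\le\sigma\le1$, and that w.h.p.\ $|w^0_{ij}|\le\Lambda^{-4}$ for all $i,j$. Then w.h.p.\ the network (\ref{noise}) satisfies
\be
\label{limit}
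r_T\le\Lambda^{10}N^{1-2^{-T}}\qquad\mbox{for all }T\ge1 .
\ee
{\rm (b)} There are constants $c_*,\rho_*>0$ such that, for Hebb's rule with $p=\lfloor c_*N/\log N\rfloor$ and any $\sigma\le1$, w.h.p.\ $r_T\ge\lfloor\min(\rho_*N,N^{1-2^{-T}})\rfloor$ for all $T\ge1$.
\end{theorem}

Take $\Lambda$ to be a power of $\log N$. The bound on single weights is then mild, a typical weight being of order $N^{-1/2}$. For a fixed $\rho>0$, a radius $r_T\ge\rho N$ requires
\be
T\ge\log_2\log N-\log_2\log\log N-O(1).
\ee
The time found by Koml\'os and Paturi is thus optimal among all learning rules with weak, slightly imprecise synapses.

One might expect the same of every network. Our main result shows that this is false. Let $m_\nu(s)=\xi^\nu\cdot s/N$ be the overlap of a state $s$ with pattern $\nu$.

\begin{theorem}[Three steps]
\label{th3}
For every $0<\epsilon<1$ there is an $\alpha>0$ with the following property. If $p\le\alpha N$, then w.h.p.\ there is a network in which all patterns are fixed points and, for every $\mu$, every state $s$ with
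\be
\label{gap}
m_\mu(s)\ge\epsilon+\max_{\nu\ne\mu}|m_\nu(s)|
\ee
has reached $\xi^\mu$ after three steps.
\end{theorem}

Distinct patterns have overlaps $o(1)$ w.h.p. Hence all states within distance $\rho N$ of $\xi^\mu$ satisfy (\ref{gap}) if $\epsilon<1-4\rho$. Every $\rho<1/4$ is therefore attained, whereas for $\rho>1/4$ the balls intersect. The random probes of \cite{hvl}, in which each neuron is flipped with probability $b$, satisfy (\ref{gap}) w.h.p.\ if $\epsilon<1-2b$. The weights in theorem~\ref{th3} are asymmetric and finely tuned, and the constant $\alpha$ is small. We do not decide whether two steps can suffice.

The article is arranged as follows. Section~\ref{form} fixes the model and collects two tools. Sections~\ref{one}, \ref{slow} and \ref{fast} prove the three theorems. Section~\ref{earlier} compares them with the literature. A perceptron calculation is deferred to the appendix.

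\section{Mathematical formulation of the problem}
\label{form}

\subsection{Basins with a time limit}

A network is a map $F$ of $\{-1,1\}^N$ into itself of the form
\be
\label{dyn}
F_i(s)=\sgn\Big(\sum_{j\ne i}w_{ij}s_j-\theta_i\Big)
\ee
with real weights and thresholds, and with $\sgn 0=-1$. The substitution $s_i=2x_i-1$ shows that these are the same maps as those of the $0/1$ neurons in \cite{hvl}. The statement $r_T\ge r$, for $0\le r\le N$, means that for all $\mu$
\be
\label{central}
F(\xi^\mu)=\xi^\mu\qquad\mbox{and}\qquad F^T(s)=\xi^\mu\quad\mbox{whenever }d(s,\xi^\mu)\le r
\ee
where $d$ is the Hamming distance. We put $r_T=-1$ if some pattern is not a fixed point. For $T=1$, equation (\ref{central}) is the central equation of \cite{hvl}, with Hamming balls as the sets of perturbed patterns.

Throughout, $N$ is large, $\log$ is the natural logarithm, and $C$ denotes constants that may change from line to line.

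\subsection{Two facts about random matrices}

The standard bound on the norm of a sign matrix \cite[theorem 4.4.5]{vershynin} gives, w.h.p.,
\be
\label{spectral}
\sum_\mu(w\cdot\xi^\mu)^2\le C(N+p)\|w\|_2^2\qquad\mbox{for all }w\in\R^N .
\ee
Suppose that at least $p/3$ patterns have $w\cdot\xi^\mu\ge\theta$ and at least $p/3$ have $w\cdot\xi^\mu\le\theta$. Then at least $p/3$ terms in (\ref{spectral}) are at least $\theta^2$, so that
\be
\label{threshold}
\theta^2\le C(1+N/p)\|w\|_2^2 .
\ee

The second fact says that small changes in all inputs can produce, approximately, any change of small Euclidean length in the outputs.

\begin{lemma}
\label{spread}
Let $M$ be a random $k\times n$ matrix with independent columns, and let $\varepsilon_j$ be independent random signs, independent of $M$. Suppose that $\E\|M^{\rm T}\lambda\|_1\ge a\|\lambda\|_2$ for all $\lambda$, where $a>0$, and that $\E\exp(t\sum_j\varepsilon_jM_{ij})\le\exp(t^2)$ for all $i$ and all real $t$. Then, for $h>0$ and with probability at least $1-2k\exp(-h^2/64)$, every $y\in\R^k$ can be written as
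\be
y=Mu+v\qquad\|u\|_\infty\le\|y\|_2/a\qquad\|v\|_\infty\le h\|y\|_2/a .
\ee
\end{lemma}

\begin{proof}
Let $Y$ be the supremum of $|\,\|M^{\rm T}\lambda\|_1-\E\|M^{\rm T}\lambda\|_1|$ over $\|\lambda\|_1\le1$. Symmetrization and the contraction principle \cite[lemma 6.3 and theorem 4.12]{lt} give, for $t>0$,
\[
\E\exp(tY)\le\E\exp\Big(4t\max_i\Big|\sum_j\varepsilon_jM_{ij}\Big|\Big)\le2k\exp(16t^2).
\]
Hence $Y\le h$ with the stated probability. In that case $a\|\lambda\|_2\le\|M^{\rm T}\lambda\|_1+h\|\lambda\|_1$ for all $\lambda$. The right-hand side is the support function of the compact convex set $M[-1,1]^n+[-h,h]^k$. This set therefore contains the Euclidean ball of radius $a$.
\end{proof}

\section{Solving the one-step equations}
\label{one}

For $T=1$ the neurons can be treated separately. Fix a neuron $i$ and put $n=N-1$, $z_\mu=\xi_i^\mu$ and $X_{\mu j}=z_\mu\xi_j^\mu$ for $j\ne i$. All of these are independent random signs. If $w\in[-1,1]^n$ satisfies
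\be
\label{box}
(Xw)_\mu>2r\qquad(\mu=1,\ldots,p)
\ee
then the neuron with weights $w$ and threshold zero is correct on all the balls, because one flipped input changes its potential by at most $2$. We first show that unbounded weights can do hardly any better.

\subsection{Reduction to bounded weights}

\begin{lemma}
\label{clip}
Let $\log^2N\le r\le n/4$ and $p\le N^2$. The following holds w.h.p. If some weights and threshold make neuron $i$ correct on all balls of radius $r$, then there are $\tilde w\in[-1,1]^n$ and $\theta\in\R$ such that $(X\tilde w)_\mu-z_\mu\theta\ge2r$ for all but at most $10\log N$ values of $\mu$.
\end{lemma}

\begin{proof}
Let $(w,\theta)$ be correct on the balls. Raising $\theta$ slightly makes all inequalities strict, and then we may assume that no weight vanishes. Order the inputs so that $|w_1|\ge|w_2|\ge\ldots$, and rescale so that $|w_{4r}|=1$. Put $e_{\mu j}=X_{\mu j}\sgn w_j$. Call $\mu$ regular if $|\sum_{j\le h}e_{\mu j}|\le2r$ for all $h\le4r$.

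For a fixed ordered list of $4r$ inputs with signs, the maximal form of Hoeffding's inequality shows that $\mu$ is irregular with probability at most $2\exp(-r/2)$. The probability that some list has $k=\lceil10\log N\rceil$ irregular patterns is thus at most
\[
(2N)^{4r}\,[2p\exp(-r/2)]^k=o(1).
\]

Let $\mu$ be regular. At least $r$ of the first $4r$ numbers $e_{\mu j}$ equal $+1$. Flip the first $r$ such inputs, and call the new signs $e'_j$. Up to the last flip all $e'_j$ equal $-1$, and from there on the partial sums have dropped by $2r$. So $\sum_{j\le h}e'_j\le0$ for all $h\le4r$. The numbers $|w_j|-1$, $j\le4r$, are non-negative and non-increasing, and summation by parts gives $\sum_{j\le4r}(|w_j|-1)e'_j\le0$.

Let $\tilde w$ be $w$ clipped to $[-1,1]$. Since the neuron is correct on the flipped state,
\[
0<\sum_j|w_j|e'_j-z_\mu\theta\le\sum_j|\tilde w_j|e'_j-z_\mu\theta=(X\tilde w)_\mu-2r-z_\mu\theta
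\]
as required.
\end{proof}

\subsection{The capacity}

The problem with bounded weights is solved in the appendix, with the following result.

\begin{lemma}
\label{perc}
Let $X$ be a $p\times n$ matrix of independent random signs, with $p/n\to\alpha\in(0,\infty)$, and let $c>0$.

{\rm (a)} If $\alpha<\alpha_1(c)$, then with probability $1-O(n^{-10})$ some $w\in[-1,1]^n$ has $(Xw)_\mu>2c\sqrt n$ for all $\mu$.

{\rm (b)} Let $\alpha>\alpha_1(c)$. Fix $A>0$ and signs $z_\mu$ with $\sum_\mu z_\mu=o(p)$. There is an $\eta>0$ such that, w.h.p., every $w\in[-1,1]^n$ and $t\in[-A,A]$ have $(Xw)_\mu/\sqrt n-tz_\mu<2c$ for at least $\eta n$ values of $\mu$.
\end{lemma}

We now prove theorem~\ref{th1}. By monotonicity we may take $p\sim(1\pm\epsilon)p^*$. By passing to subsequences we may assume that $r/\sqrt N\to c\in[0,\infty]$.

Let $0<c<\infty$. Below capacity, we use lemma~\ref{perc}(a) with a slightly larger $c$. It solves (\ref{box}) for all $N$ neurons at once. Above capacity, suppose that neuron $1$ has a solution. Lemma~\ref{clip} turns it into a pair $(\tilde w,\theta)$, and $|\theta|\le A\sqrt n$ for a constant $A$ by (\ref{threshold}). This contradicts lemma~\ref{perc}(b), used with a slightly smaller $c$.

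Let $c=0$. Existence follows from the previous case and the continuity of $\alpha_1$. Conversely, a neuron realizes at most $2\sum_{k<N}{p-1\choose k}$ of the $2^p$ label vectors \cite{cover}. This is a vanishing fraction if $p\sim2(1+\epsilon)N$.

Let $c=\infty$. Now $p^*\sim N^2/(2\pi r^2)$, so that $\log^4N/C\le p=o(N)$. Suppose that neuron $1$ has a solution. Among the patterns supplied by lemma~\ref{clip} choose a set $I$ with $\sum_{\mu\in I}z_\mu=0$ and $|I^c|=o(p)$. Summing over $I$, and using (\ref{spectral}) and the law of large numbers, we get
\[
2r|I|\le\|X^{\rm T}\one_I\|_1\le\|X^{\rm T}\one\|_1+CN|I^c|^{1/2}=(1+o(1))N\sqrt{2p/\pi}.
\]
Hence $p\le(1+o(1))p^*$.

For existence when $c=\infty$, fix $c_0$ and $\alpha_0<\alpha_1(c_0)$ with $2\pi c_0^2\alpha_0>1-\epsilon/2$. Divide the inputs of a neuron into groups of size $n_0=\lceil p/\alpha_0\rceil$ and apply lemma~\ref{perc}(a) to each group. Give weight zero to leftover inputs and to groups for which the lemma fails. With probability $1-o(1/N)$ only a fraction $o(1)$ of the groups fail. This follows from a union bound if $n_0\ge\sqrt N$, and from Hoeffding's inequality otherwise. Each $(Xw)_\mu$ is then at least $(1-o(1))2c_0N/\sqrt{n_0}$, which exceeds $2r$. This proves theorem~\ref{th1}.

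\section{Imprecise synapses: probing the basins backwards in time}
\label{slow}

To prove theorem~\ref{th2}(a) we start from a state with one wrong neuron, and construct its predecessors one after another. Each backward step roughly takes the square root of the fraction of errors.

\subsection{The dynamics near one pattern}

We may assume $\Lambda\le N^{1/20}$, since otherwise (\ref{limit}) is trivial. By (\ref{spectral}) there is a pattern $\xi=\xi^\mu$ with $\sum_i(w^0_i\cdot\xi)^2\le C\Lambda N$. We choose it without looking at the noise, and condition on the patterns. Put
\be
M_{ij}=\xi_iw_{ij}\xi_j\qquad\gamma_i=\xi_i(w_i\cdot\xi-\theta_i)=(M\one)_i-\xi_i\theta_i
\ee
with $M_{ii}=0$. If the set of wrong neurons is $S$, then neuron $i$ is wrong at the next step if $2(M\one_S)_i>\gamma_i$, and right if $2(M\one_S)_i<\gamma_i$.

W.h.p., either some pattern is not a fixed point, and there is nothing to prove, or the following four statements hold.

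(i) All rows of $M$ have length at most $2$, and $|M_{ij}|\le2\Lambda^{-4}$. This follows from Gaussian tail bounds.

(ii) $|\theta_i|\le C\sqrt\Lambda$ for all $i$, and $\sum_i(1+\gamma_i^2)\le C\Lambda N$. Indeed, each neuron takes each sign in at least $p/3$ patterns, so (\ref{threshold}) applies. The second bound then follows from the choice of $\xi$.

(iii) $\gamma_i\ge\Lambda^{-2}$ for all $i$. The $\gamma_i$ are Gaussian with variance $\sigma^2(1-1/N)$. Nazarov's inequality \cite{cck} says that the minimum of $N$ jointly Gaussian variables, with arbitrary means and variances at least $v^2$, lies in a given interval of length $t$ with probability at most $(t/v)(\sqrt{2\log N}+2)$. So $0\le\min_i\gamma_i<\Lambda^{-2}$ has probability $O(\sqrt{\log N}/\Lambda)=o(1)$.

(iv) Every $y\in\R^N$ equals $Mu+v$ for some $u,v$ with $\|u\|_\infty\le2\Lambda\|y\|_2/\sqrt N$ and $\|v\|_\infty\le2\Lambda^2\|y\|_2/\sqrt N$. To see this, note that shifting a centred Gaussian variable increases its mean modulus. Hence
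\[
\E\|M^{\rm T}\lambda\|_1\ge\sigma\sqrt{\frac{2}{\pi N}}\,\sum_j(\|\lambda\|_2^2-\lambda_j^2)^{1/2}\ge\frac{\sqrt N}{2\Lambda}\|\lambda\|_2 .
\]
The other hypothesis of lemma~\ref{spread} holds by (\ref{noise}), and we apply that lemma with $h=\Lambda$.

\subsection{Construction of the predecessors}

We measure a set of neurons by $\omega(S)=N^{-1}\sum_{i\in S}(1+\gamma_i^2)$. Note that $|S|\le N\omega(S)$.

\begin{lemma}
\label{back}
Assume {\rm (i)--(iv)}, and let $\omega(S)\le\Lambda^{-14}$. There is a set $S'$ with $\omega(S')\le\Lambda^3\sqrt{\omega(S)}$ such that the state with wrong neurons $S'$ is mapped exactly to the state with wrong neurons $S$.
\end{lemma}

\begin{proof}
Let $y_i=\gamma_i$ on $S$ and $y_i=0$ elsewhere. Put $\delta=2\Lambda\sqrt{\omega(S)}\le2\Lambda^{-6}$. By (iv), $y=Mu+v$ with $\|u\|_\infty\le\delta$ and $\|v\|_\infty\le\Lambda\delta$. Include each $j$ in $S'$ independently with probability $\delta+u_j\in[0,2\delta]$. Averaged over this choice,
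\[
\E(M\one_{S'})_i=y_i-v_i+\delta\gamma_i+\delta\xi_i\theta_i .
\]
By (i) and Bernstein's inequality, w.h.p.\ all $(M\one_{S'})_i$ differ from their means by at most $C(\sqrt{\delta\log N}+\Lambda^{-4}\log N)=o(\Lambda^{-2})$. With (ii) and (iii) this gives
\[
|(M\one_{S'})_i-y_i|\le\gamma_i/4\qquad\mbox{for all }i .
\]
So the next set of wrong neurons is exactly $S$. Finally, $\E\,\omega(S')\le C\Lambda\delta$ by (ii). Markov's inequality shows that the required bound on $\omega(S')$ also holds w.h.p.
\end{proof}

Fix $T$. We may assume $N^{-2^{-T}}\le\Lambda^{-10}$, since otherwise (\ref{limit}) is trivial. By (ii) there is a set $S_0$ consisting of one neuron with $\omega(S_0)\le\Lambda^6/N$. Lemma~\ref{back} yields predecessors $S_1,\ldots,S_T$ with
\be
\omega(S_t)\le\Lambda^6N^{-2^{-t}} .
\ee
Its hypothesis holds at each stage, because this bound is at most $\Lambda^{-14}$ for $t<T$. The state with wrong neurons $S_T$ lies within distance $\Lambda^6N^{1-2^{-T}}$ of $\xi$, and after $T$ steps it still has one wrong neuron. This proves theorem~\ref{th2}(a).

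\subsection{Hebb's rule attains the limit}

Part (b) is a variant of the contraction estimate of \cite{kp}. Hebb's rule has $\theta_i=0$ and rows $w_i^0$ proportional to those of $H_{ij}=\sum_\mu\xi^\mu_i\xi^\mu_j$, $H_{ii}=0$. W.h.p.\ all rows of $H$ have length $(1+o(1))\sqrt{Np}$ and all entries are $O(\sqrt{p\log N})$. In particular, the rule satisfies the bound on single weights in part (a).

After rescaling the rows, the weight matrix is $J=H/N+J'$. Given the patterns, $J'$ has independent centred Gaussian entries of variance at most $4p/N^2$. For small $c_*$, Hoeffding's inequality and the Gaussian tail bound give $\xi_i^\mu(J\xi^\mu)_i\ge1/2$ for all $i,\mu$, w.h.p. Standard norm bounds \cite[theorems 4.4.5 and 4.6.1]{vershynin} and a union bound give, w.h.p.,
\[
\|J_{II}\|\le C(\sqrt{pr\ell}+r\ell)/N\qquad\ell=1+\log(N/r)
\]
for all $r\le N/2$ and all principal submatrices with $|I|\le2r$.

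Let a state have $r$ errors, $1\le r\le\rho_*N$. Let $S$ be any set of at most $r$ neurons that are wrong one step later, and let $I$ consist of $S$ and the original errors. The potential of each neuron in $S$ has moved by at least $1/2$, so
\[
|S|\le16r\|J_{II}\|^2\le C\,\frac{r^2}{N}\Big(\frac{p\ell}{N}+\frac{r\ell^2}{N}\Big)\le\frac{r^2}{2N}
\]
if $c_*$ and $\rho_*$ are small. Since this is less than $r$, it bounds the total number of new errors. After $T$ steps fewer than $N(r/N)^{2^T}$ errors remain. This proves part (b).

\section{Exact synapses: recall in three steps}
\label{fast}

With hidden neurons the task would be easy: one neuron per pattern could signal a large overlap. Here every neuron must itself take a random value in every pattern. By (\ref{threshold}), its threshold is then far too small to reject the other patterns.

The network below deals with this in three steps. The first step erases almost the whole state, and leaves a record of the overlaps in a group of detectors. The second step converts this record into the label of the nearest pattern, and erases the detectors. The third step writes out the pattern.

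\subsection{A linear read-out of the largest overlap}

Let $g$ have the probability density proportional to $x^{-4}\sin^4(x/4)$. This density is symmetric and bounded, and has finite variance. Its characteristic function $\varphi$ is a multiple of the fourfold convolution of the indicator of $[-1/4,1/4]$. So $\varphi$ is positive on $(-1,1)$ and zero elsewhere. For independent copies $g_1,\ldots,g_p$ and $m\in\R^p$ define
\be
\Phi_\nu(m)=\E\Big[\sin(2g_\nu)\,\sgn\Big(\sum_\lambda g_\lambda m_\lambda\Big)\Big].
\ee
These averages single out the largest component of $m$ exactly.

\begin{lemma}
\label{wta}
There is a $\Delta=\Delta(\epsilon)\in(0,1]$, independent of $p$, with the following property. If
\be
\label{gap2}
\|m\|_2\le2\qquad m_\mu\ge\epsilon/2+\max_{\nu\ne\mu}|m_\nu|
\ee
then $\Phi_\mu(m)\ge\Delta$, and $\Phi_\nu(m)=0$ for all $\nu\ne\mu$.
\end{lemma}

\begin{proof}
For $y\ne0$ we have $\sgn y=(2/\pi)\int_0^\infty t^{-1}\sin(ty)\,dt$, and the partial integrals are uniformly bounded. Independence and symmetry give
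\be
\Phi_\nu(m)=\frac1\pi\int_0^\infty[\varphi(tm_\nu-2)-\varphi(tm_\nu+2)]\prod_{\lambda\ne\nu}\varphi(tm_\lambda)\,\frac{dt}{t}.
\ee
The bracket vanishes unless $t|m_\nu|>1$. For $\nu\ne\mu$ this inequality forces $tm_\mu>1$, and then the product vanishes. Hence $\Phi_\nu=0$. For $\nu=\mu$ we obtain
\[
\Phi_\mu(m)=\frac1\pi\int_1^3\varphi(t-2)\prod_{\lambda\ne\mu}\varphi(tm_\lambda/m_\mu)\,\frac{dt}{t}
\]
with a non-negative integrand. Here $|m_\lambda|/m_\mu\le1-\epsilon/4$. For $t\le1+\epsilon/8$ all arguments in the product therefore have modulus at most $1-\epsilon/8$. On that range $\varphi(x)\ge\exp(-C_\epsilon x^2)$, by positivity and finite variance. As $\sum_\lambda(m_\lambda/m_\mu)^2\le16/\epsilon^2$, the product has a positive lower bound depending only on $\epsilon$.
\end{proof}

Next we replace the expectation by an average over a set $D$ of neurons. For $i\in D$ let $g_{i\nu}$ be $\xi_i^\nu$ times an independent copy of $|g|$. The $g_{i\nu}$ are then independent copies of $g$. Let $\tilde g_{i\nu}$ have the same sign as $g_{i\nu}$, with its modulus clipped to an interval $[3\eta,K]$. Let $\zeta\in\{-1,1\}^N$ be an additional, independent random pattern. Define
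\be
R_\nu(s)=\frac1{|D|}\sum_{i\in D}\sin(2g_{i\nu})s_i\qquad k(s)=\frac1{|D|}\sum_{i\in D}\zeta_is_i .
\ee

\begin{lemma}
\label{uniform}
Given $\epsilon,\delta>0$, there are $\eta,K,\beta>0$ such that the following holds with probability tending to one as $|D|\to\infty$ with $p\le\beta|D|$. Let $m$ satisfy (\ref{gap2}) for some $\mu$. Let $s$ be any state with $s_i=\sgn(\tilde g_i\cdot m)$ for all $i\in D$ for which $|\tilde g_i\cdot m|>2\eta$. Then
\be
\label{record}
|k(s)|\le\delta\qquad|R_\nu(s)-\Phi_\nu(m)|\le\delta\quad(\nu=1,\ldots,p).
\ee
\end{lemma}

\begin{proof}
Put $s^0_i=\sgn(g_i\cdot m)$, and let $t>0$. If $s_i\ne s_i^0$, then $|g_i\cdot m|\le2\eta+t$ or $|(\tilde g_i-g_i)\cdot m|>t$. Since $g$ has a bounded density and $m_\mu\ge\epsilon/2$, the union of these events has probability at most
\[
C(2\eta+t)/\epsilon+4t^{-2}\,\E(\tilde g-g)^2 .
\]
Choose first $t$, and then $\eta$ and $K$, to make this less than $\delta/8$.

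Both events are Boolean combinations of two half-spaces in a space of dimension $p$. By the Vapnik--Chervonenkis bound \cite[section 8.3]{vershynin}, their frequencies in $D$ differ from their probabilities by at most $\delta/16$, uniformly in $m$, if $\beta$ is small. By the bounded differences inequality, the probability of failure is exponentially small in $|D|$. So $s$ and $s^0$ differ on at most a fraction $\delta/4$ of $D$.

The same argument applies to indicators of half-spaces multiplied by a fixed function bounded by one. It shows that $R_\nu(s^0)$ and $k(s^0)$ lie within $\delta/2$ of their means $\Phi_\nu(m)$ and $0$, uniformly in $m$. A union bound over $\nu$ completes the proof.
\end{proof}

\subsection{The weights}

The constants are chosen in the following order. Take $\Delta$ from lemma~\ref{wta} and put $\delta=\min(\Delta,\epsilon)/20$. Take $\eta,K,\beta$ from lemma~\ref{uniform}. Take an integer $L\ge\max(3/\delta,4K/\eta)$. Finally take $\alpha\le1/L$ small enough for lemma~\ref{uniform} and for the two estimates below.

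Divide the neurons into a set $G=\{1,\ldots,p\}$ of pointers, blocks $B_1,\ldots,B_L$ of size $n=\lfloor(N-p)/(L+1)\rfloor$, and a remaining set $D$ of detectors. We call a block {\em blank} if the state equals $\zeta$ or $-\zeta$ on it. We call a state {\em ready} if all blocks are blank and the state equals $\zeta$ on $D$.

\paragraph{Exact overlaps.}
For small $\alpha$, w.h.p.\ the normalized Gram matrix of $\xi^1,\ldots,\xi^p,\zeta$, restricted to any one block or to $D$, is within $\delta$ of the identity in operator norm \cite[theorem 4.6.1]{vershynin}. Apply its inverse on $B_l$ to the vector of overlaps of $s$ with these $p+1$ patterns on $B_l$. Call the first $p$ components of the result $m^l(s)$.

This is a linear function of the state on $B_l$. It equals the unit vector $e_\mu$ if the block agrees with $\xi^\mu$, and it vanishes if the block is blank. For every state, it has length at most $2$ and lies within $2\delta$ of the vector of plain overlaps on $B_l$. Put $\bar m=L^{-1}\sum_lm^l$. As $D\cup G$ contains at most $2N/L$ neurons,
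\[
|\bar m_\nu(s)-m_\nu(s)|\le2\delta+4/L<\epsilon/4 .
\]
Thus (\ref{gap}) implies that $\bar m(s)$ satisfies (\ref{gap2}).

\paragraph{Alarms.}
For each $l$ there is, w.h.p., an affine function $A_l$ of the neurons outside $B_l\cup G$ that vanishes if and only if these neurons agree with a pattern or with a ready state.

To see this, restrict the patterns and the ready states to those neurons, and consider a sign vector in their affine hull. It equals $\sum_\nu c_\nu\xi^\nu+c_0\zeta$ on $D$, with $c_0+\sum_\nu c_\nu=1$, and it equals $\sum_\nu c_\nu\xi^\nu+t_{l'}\zeta$ on each block $B_{l'}$, $l'\ne l$. Odlyzko's theorem \cite{odlyzko} says that the span of at most $d-10d/\log d$ random vectors in $\{-1,1\}^d$ contains, with probability tending to one, no sign vectors other than these vectors and their negatives. We apply it on $D$. By linear independence, one of $c_0,\ldots,c_p$ equals $1$ and the others vanish.

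If $c_0=1$, then all $t_{l'}=\pm1$, and we have a ready state. If $c_\nu=1$, then all $t_{l'}=0$, because $\xi^\nu$ and $\zeta$ both agree somewhere and disagree somewhere on each block. So the hull contains no other sign vectors, and a generic affine function vanishing on it serves as $A_l$.

\paragraph{Read-outs.}
For $i\in D$ let $k_i(s)$ be the average of $\zeta_js_j$ over $j\in D\setminus\{i\}$. For each neuron $i$ choose a block $B_{l(i)}$ that does not contain it. Define the affine functions
\begin{eqnarray}
U_\nu(s)&=&R_\nu(s)-R_\nu(\zeta)k(s)-\frac{\Delta}{2}[1-k(s)]\\
V_\nu(s)&=&U_\nu(s)-\sum_\lambda U_\nu(\xi^\lambda)\,\bar m_\lambda(s)\\
P_i(s)&=&\sum_\nu\xi_i^\nu\,m^{l(i)}_\nu(s)\\
Q_i(s)&=&\sum_\nu\xi_i^\nu x_\nu\qquad\quad x_\nu=(1+s_\nu)/2 .
\end{eqnarray}
For $i\in G$ we replace $x_i$ in $Q_i$ by $1-\sum_{\nu\ne i}x_\nu$, which avoids a self-coupling. Note that $|U_\nu|\le3$ on all states. Moreover, $V_\nu$ does not depend on $G$ and vanishes on all patterns and all ready states.

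\paragraph{The neurons.}
Let $(f_1,f_2,f_3)$ be a list of affine functions. For small $\tau>0$, a neuron with potential $f_1+\tau f_2+\tau^2f_3$ takes the sign of the first non-zero member of the list, since there are only finitely many states. We assign the lists
\be
\label{lists}
\begin{array}{ll}
(\zeta_iA_l,\ P_i,\ Q_i)&\qquad(i\in B_l)\\[2pt]
(\tilde g_i\cdot\bar m+\eta\zeta_i(1-k_i),\ 0,\ Q_i)&\qquad(i\in D)\\[2pt]
(V_i,\ P_i,\ Q_i)&\qquad(i\in G).
\end{array}
\ee
No function in the list of neuron $i$ depends on $s_i$. So (\ref{lists}) defines a network of the form (\ref{dyn}).

\subsection{The three steps}

Suppose first that a state agrees with a pattern $\xi^\lambda$ outside $G$. Then all $A_l$ and $V_\nu$ vanish, and $P_i=\xi_i^\lambda$. The first entry of a detector has the sign of $\tilde g_{i\lambda}$, because $|\tilde g_{i\lambda}|\ge3\eta$, and this sign is $\xi_i^\lambda$. The next state is therefore $\xi^\lambda$. In particular, the patterns are fixed points.

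Now let $s(0)$ satisfy (\ref{gap}), and write $s(t)=F^t(s(0))$. By the previous paragraph we may assume that $s(0)$ differs from $\xi^\mu$ somewhere outside $G$.

\paragraph{First step.}
If $A_l(s(0))\ne0$, then block $B_l$ becomes blank. Suppose that $A_l(s(0))=0$. Outside $B_l\cup G$ the state cannot agree with a ready state or with a pattern other than $\xi^\mu$, for then $\bar m_\mu(s(0))\le2/L<\epsilon/2$. So it agrees with $\xi^\mu$ there, and $B_l$ takes the values of $\xi^\mu$. This happens for at most one $l$, since otherwise $s(0)=\xi^\mu$ outside $G$.

Thus all blocks of $s(1)$ are blank, except for at most one that agrees with $\xi^\mu$. It follows that
\be
\label{small}
\bar m(s(1))\in\{0,\ e_\mu/L\}.
\ee
On the detectors, $s(1)$ meets the hypothesis of lemma~\ref{uniform} with $m=\bar m(s(0))$. Hence it satisfies (\ref{record}).

\paragraph{Second step.}
Each $A_l$ now sees a blank block, so it does not see a pattern. It does not see a ready state either, since $k(s(1))\ne1$. Therefore all blocks of $s(2)$ are blank.

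For a detector, (\ref{small}) gives $|\tilde g_i\cdot\bar m|\le K/L\le\eta/4$, while (\ref{record}) gives $1-k_i\ge1/2$. So $s_i(2)=\zeta_i$, and $s(2)$ is ready.

For the pointers, (\ref{record}) and (\ref{small}) give
\[
|V_\nu(s(1))-\Phi_\nu(\bar m(s(0)))+\Delta/2|\le3\delta+3/L<\Delta/2 .
\]
By lemma~\ref{wta}, $s_\mu(2)=1$, and $s_\nu(2)=-1$ for all other $\nu\in G$.

\paragraph{Third step.}
On a ready state the first two entries of every list in (\ref{lists}) vanish. The third entry is $Q_i(s(2))=\xi_i^\mu$. Hence $s(3)=\xi^\mu$.

All events used above hold w.h.p.\ jointly over the patterns and the auxiliary variables $\zeta$ and $|g_{i\nu}|$, and none of them depends on $s(0)$. So w.h.p.\ the patterns admit a suitable choice of these variables. This proves theorem~\ref{th3}.

\section{Relation to earlier work}
\label{earlier}

Heerema and van Leeuwen \cite{hvl} test their weights on random perturbations. Random perturbations are also the subject of the one-step analyses of McEliece {\em et al} \cite{mprv} and of Kepler and Abbott \cite{ka}. Our requirement (\ref{central}) concerns every perturbation, and theorem~\ref{th1} does not contradict those findings.

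The sufficient condition (\ref{box}) goes back to Krauth and M\'ezard \cite{km}. The capacity of a perceptron with weights in a box was computed, for Gaussian patterns, by Stojnic \cite{stojnic}, and the first part of the appendix is a calculation of that kind. The new element in theorem~\ref{th1} is the converse, lemma~\ref{clip}, together with the treatment of binary patterns over the whole range of radii. It also bears on the meaning of the margin parameter discussed in \cite{hvl}. The margin that determines the optimal one-step radius is measured in units of the largest weight, whereas Gardner's margin \cite{gardner} is measured in units of the Euclidean length.

At extensive load, the rigorous results for Hebb's rule concern approximate recall \cite{kp,newman,stojnic2}. The pseudo-inverse rule, which underlies the weights of \cite{hvl}, stores extensively many patterns exactly \cite{vp}. Very fast recall is known with hidden neurons \cite{bmw} and with interactions of higher order \cite{dhluv}. We are not aware of a published bound such as (\ref{limit}) that is independent of the learning rule. Nor do we know of a published network of the form (\ref{dyn}) that corrects a linear number of arbitrary errors in constant time for extensively many random patterns.

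Several ingredients are borrowed. The pointers are the unary representation of Baum, Moody and Wilczek \cite{bmw}, here present only during one time step. Uniform recovery from signs by a linear estimator is the method of Plan and Vershynin \cite{pv}. In lemma~\ref{wta} their Gaussian measurements are replaced by a classical band-limited density, which makes the estimator select the largest component. Lemma~\ref{spread} is a form of Kashin's representation \cite{lv}. The passage from Gaussian to binary patterns is Lindeberg's method, used as in \cite{chatterjee}.

\section{Conclusion}

For Hamming balls around unbiased random patterns, the one-step equations are solvable up to the capacity given by (\ref{alpha}). At an extensive load this confines the one-step radius to order $\sqrt N$. With weak and slightly imprecise synapses, each further step can at best halve the gap between the exponent of the radius and $1$. With exact synapses and a small extensive load, three steps already give basins of nearly the largest possible radius. The one-step basin is therefore a poor guide to what a network can do in a few steps.

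Two questions are left open. We do not know whether two steps can give a linear radius at extensive load. Nor do we know the largest load at which a bounded number of steps can do so.

\appendix

\section{The perceptron with bounded weights}

In this appendix we prove lemma~\ref{perc}. For $0\le q\le1$ let $\chi(q)$ be the maximum of $\E[Zf(Z)]$ over functions with $|f|\le1$ and $\E f(Z)^2\le q$. Pointwise maximization of $Zf-tf^2/2$ shows that, for $0<q<1$, the optimizer is $Z/t$ clipped to $[-1,1]$. Then $q=q_t/t^2$ and $\chi(q)=\Prob(|Z|<t)/t$. Hence (\ref{alpha}) can be written as
\be
\label{alpha2}
\alpha_1(c)=\sup_{0<q\le1}\frac{\chi(q)^2}{\E\,(2c+\sqrt q\,Z)_+^2}.
\ee
The properties of $\alpha_1$ listed in the introduction follow from the continuity of $\chi$ and from $\chi(q)\le\sqrt q$, $\chi(q)\sim\sqrt q$ as $q\to0$, and $\chi(q)\le\chi(1)=\sqrt{2/\pi}$.

\paragraph{Gaussian patterns.}
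Let $\Gamma$ be a $p\times n$ standard Gaussian matrix, and let $a\in\R^p$ and $b\in\R^n$ be independent standard Gaussian vectors. For fixed $t$ put
\begin{eqnarray*}
Y&=&\min_{w\in[-1,1]^n}\|(2c\one+tz-\Gamma w/\sqrt n)_+\|_2\\
Y'&=&\min_{w\in[-1,1]^n}\Big(\|(2c\one+tz+a\|w\|_2/\sqrt n)_+\|_2-b\cdot w/\sqrt n\Big)_+ .
\end{eqnarray*}
Write the norm in $Y$ as a maximum over non-negative vectors of length at most one. The convex Gaussian min--max theorem \cite{toh} then gives, for all $y$,
\[
\Prob(Y<y)\le2\Prob(Y'\le y)\qquad\Prob(Y>y)\le2\Prob(Y'\ge y).
\]
Put $q=\|w\|_2^2/n$. By the law of large numbers, the minimum of the large bracket in $Y'$, divided by $\sqrt n$, converges in probability to
\be
\label{aux}
\min_{0\le q\le1}\Big\{[\alpha\,\E(2c+t\varepsilon+\sqrt q\,Z)_+^2]^{1/2}-\chi(q)\Big\}
\ee
where $\varepsilon$ is an independent random sign. By convexity, (\ref{aux}) is smallest at $t=0$.

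If $\alpha<\alpha_1(c)$ and $t=0$, then (\ref{aux}) is negative. So $Y'=0$ w.h.p., and hence $Y=0$ w.h.p.

If $\alpha>\alpha_1(c)$, then (\ref{aux}) is positive. Suppose that we keep only $\lfloor(1/2-\eta)p\rfloor$ rows of each sign $z_\mu$. The corresponding limit exceeds a constant $d>0$ for all $t$ and all small $\eta$. As $Y$ is a $1$-Lipschitz function of $\Gamma$, Gaussian concentration gives $\Prob(Y<d\sqrt n/2)\le\exp(-d^2n/10)$. For small $\eta$ we may take a union bound over the kept rows and over a fixed, sufficiently fine net of $t\in[-A,A]$. It follows that, w.h.p., every $(w,t)$ violates at least $\eta p/2$ constraints. This is part (b) for $\Gamma$.

\paragraph{Comparison with binary patterns.}
Let $\psi\ge0$ be three times continuously differentiable, with $\psi(x)\le C(1+x^4)$ and $|\psi^{(k)}|\le C(1+\psi)$ for $k\le3$. Let $(w,t)$ range over a grid of mesh $1/n$ in $[-1,1]^n\times[-A,A]$, and put
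\[
h_\mu=(Xw)_\mu/\sqrt n-tz_\mu\qquad V(X)=\min_{w,t}\sum_\mu\psi(h_\mu).
\]
We claim that, with probability $1-O(n^{-10})$, both $V(X)$ and $V(\Gamma)$ lie within $n^{0.9}$ of $\E V(\Gamma)$.

For $\beta\ge1$, the free energy $f=-\beta^{-1}\log\sum_{w,t}\exp[-\beta\sum_\mu\psi(h_\mu)]$ differs from $V$ by $O(\beta^{-1}n\log n)$. Differentiation gives
\[
|\partial^3f/\partial X_{\mu j}^3|\le C\beta^2n^{-3/2}\langle[1+\psi(h_\mu)]^3\rangle
\]
where the brackets denote the Gibbs average. The weight $\exp[-\beta\psi(h_\mu)]$ decreases with $\psi(h_\mu)$. So this average can only increase if term $\mu$ is removed from the Gibbs measure. The resulting measure does not depend on row $\mu$, and for fixed $(w,t)$ all moments of $h_\mu$ are bounded.

Now replace the $pn$ entries by Gaussian ones, one at a time, and expand to second order. By the last remarks, each replacement changes $\E f$ by $O(\beta^2n^{-3/2})$. With $\beta=n^{1/6}$ we obtain
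\[
|\E V(X)-\E V(\Gamma)|=O(n^{5/6}\log n).
\]
Adding row $\mu$ raises $V$ by an amount between $0$ and the value of $\psi(h_\mu)$ at the previous minimizer. The martingale differences of $V$ with respect to the rows thus have bounded moments of every order. Burkholder's inequality gives $\E|V-\E V|^k\le C_kn^{k/2}$ for all $k\ge2$, for both kinds of entries. The claim follows.

\paragraph{Proof of part (b).}
Choose $c'<c$ with $\alpha>\alpha_1(c')$. Take a smooth $\psi$ with values in $[0,1]$, equal to $1$ below $2c'$ and to $0$ above $c+c'$. The Gaussian result at $c'$ shows that $V(\Gamma)$ is w.h.p.\ at least a constant times $n$. By the claim, so is $V(X)$. Rounding $(w,t)$ to the grid changes each $h_\mu$ by $o(1)$, and part (b) follows.

\paragraph{Proof of part (a).}
Choose $c<c'<c''$ with $\alpha<\alpha_1(c'')$. Take $A=0$ and $\psi(x)=(2c'-x)_+^4$. Rounding a Gaussian solution at $c''$ shows that $V(\Gamma)=0$ w.h.p. By the claim, $V(X)\le2n^{0.9}$ with probability $1-O(n^{-10})$. At a minimizer $w$, the deficits $y_\mu=(2c'-h_\mu)_+$ then satisfy $\|y\|_2^2=O(n^{0.95})$, by the Cauchy--Schwarz inequality.

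By Khintchine's inequality, lemma~\ref{spread} applies to $M=X/\sqrt n$ with $a=\sqrt{n/2}$ and $h=\log n$. It gives $y=Mu+v$ with $\|u\|_\infty$ and $\|v\|_\infty$ both $o(1)$. The vector $w'=(w+u)/(1+\|u\|_\infty)$ lies in $[-1,1]^n$, and $(Xw')_\mu/\sqrt n\ge2c'-o(1)>2c$ for all $\mu$. This proves part (a).

\end{document}
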